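# Approximating the weight set decomposition at the cost of its large components

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a multiobjective (mixed-)integer linear problem in which some $N$ weight set components cover all but a fraction $\varepsilon$ of the weight set. Neither $N$ nor these components are known, and the remainder may consist of arbitrarily many components. We ask how many calls to an exact weighted sum solver are needed to cover all but a fraction $(1+\eta)\varepsilon$ by certified inner approximations, where $\eta>0$ is fixed. For three objectives and small $\varepsilon$, the worst-case answer is $\Theta(N\log(1/\varepsilon))$. For a fixed even number $p\geq4$ of objectives, $\mathcal O(N^{\lfloor p/2\rfloor}\log^{p-2}(1/\varepsilon))$ calls suffice, and for odd $p\geq5$ this holds with one more logarithmic factor. For every fixed $p\geq4$ we prove a lower bound of order $N^{\lfloor p/2\rfloor}\log^{p-2}(1/\varepsilon)$, provided $\varepsilon$ is below a suitable inverse polynomial in $N$. The upper bounds are expected numbers of calls of randomized algorithms with exact arithmetic. The lower bounds hold even if the calls are chosen with full knowledge of the instance.

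**Keywords** Multiobjective optimization · Weight set decomposition · Inner approximation · Oracle complexity

## 1 Introduction

The weight set decomposition records which image of a multiobjective problem is optimal for which weighted sum of the objectives. The volume of a weight set component is the probability that a decision maker with uniformly random weights prefers the corresponding image. In decision analysis, it is known as the acceptability index [12]. The number of components can be exponential in the input size, and many of them may be too small to matter.

Halffmann, Dietz, Przybylski, and Ruzika [9] compute the decomposition of a triobjective problem by growing a convex polygon inside each component. They point out that the intermediate polygons can serve as an approximation, and leave open how its quality should be measured and guaranteed. They also report that very small components cause numerical difficulties.

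This suggests the following question. *If a few components fill nearly the whole weight set, can we approximate the decomposition from the inside and pay only for these?* There are two obstacles. First, the large components have to be found among the others, and a component that matters may have volume of order $\varepsilon/N$ only. Second, small neighbours can give a large component arbitrarily many edges. A component can even be close to a disc, and a polygon inside a disc needs order $\varepsilon^{-1/2}$ vertices to miss at most a fraction $\varepsilon$ of it.

In this article, we show that for three objectives the answer is nevertheless positive, at a price of $\log(1/\varepsilon)$ calls per large component. We also determine how this price changes with the number of objectives.

### 1.1 Related work

Let $v$ be the total number of components. Exact methods either shrink supersets of the components, as in the work of Fernández-Baca and Srinivasan [7], Przybylski, Gandibleux, and Ehrgott [16], and Bökler and Mutzel [3], or they enlarge subsets, as in the work of Alves and Costa [1] and Halffmann et al. [9]. The best of them need $\mathcal O(v^{\lfloor p/2\rfloor})$ calls, by the principle used for probing polytopes [6]. A survey is given by Nemesch et al. [14].

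Approximation methods such as [11, 15] relax the objective value. They return a nearly optimal solution for every weight, but do not certify where a solution is optimal. For a single convex figure, the sandwich algorithm attains error $\varepsilon$ with $\mathcal O(\varepsilon^{-1/2})$ boundary points, see Rote [18].

The closest results come from active learning. Réveillard et al. [17] consider a partition of a $d$-dimensional cube into polytopes. They ask for the label of a random point only if it lies outside the convex hulls of equally labelled earlier points. Asymptotically, $n$ points cause $\mathcal O(\Phi\log^d n)$ queries, where $\Phi$ is the total number of flags of all cells. Har-Peled, Jones, and Rahul [10] classify $n$ given points with respect to one planar convex body, using $\mathcal O(\log^2n)$ times the minimum number of separation queries.

### 1.2 Our contribution

Let $N$ be the least number of components that cover a fraction $1-\varepsilon$ of the weight set. For fixed $p$ and $\eta$, we obtain the following bounds on the number of calls needed to certify a fraction $1-(1+\eta)\varepsilon$.

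| Objectives | Expected number of calls | Worst-case lower bound |
|---|---|---|
| $p=3$ | $\mathcal O(N\log(1/\varepsilon))$ | $\Omega(N\log(1/\varepsilon))$ |
| $p\geq4$ even | $\mathcal O(N^{p/2}\log^{p-2}(1/\varepsilon))$ | $\Omega(N^{p/2}\log^{p-2}(1/\varepsilon))$ |
| $p\geq5$ odd | $\mathcal O(N^{(p-1)/2}\log^{p-1}(1/\varepsilon))$ | $\Omega(N^{(p-1)/2}\log^{p-2}(1/\varepsilon))$ |

The lower bounds require $\varepsilon\leq\varepsilon_0$ and, for $p\geq4$, also $\varepsilon\leq N^{-c}$, with constants $\varepsilon_0$ and $c$. The upper bounds depend neither on $v$ nor on the encoding length of the instance. To our knowledge, they are the first bounds of this kind.

The main tool is a search that approximates a component inside a simplex. Its error is a small fraction of the volume that the component *misses* in the simplex. Curved boundaries are thereby charged to the small components that cause them.

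We borrow several standard ideas. The geometric grids behind the factor $\log^{p-2}(1/\varepsilon)$ are familiar from cap coverings of polytopes [2]. The initialization is a rounding procedure in the spirit of [8]. Sect. 4.2 uses randomized incremental construction [4] and backwards analysis [19].

Sect. 2 fixes the model, and Sect. 3 develops three procedures for a single component. Sect. 4 contains the algorithms, the lower bounds, and a comparison with the literature. Sect. 5 lists what remains open.

## 2 Preliminaries

Let $Y\subseteq\mathbb R^p$ be the set of images of a minimization problem with a fixed number $p\geq3$ of objectives, and put $d=p-1$. The *weight set* is

$$\Lambda=\Big\{\lambda\in\mathbb R^p:\lambda\geq0,\ \sum_i\lambda_i=1\Big\}.$$

We identify its affine hull with $\mathbb R^d$ and normalize the volume by $\operatorname{vol}\Lambda=1$. An image $y$ is regarded as the affine function $y(\lambda)=\lambda^\top y$. Every affine function has this form, and every finite set of them is the image set of an integer program. The *component* of $y$ is

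$$\Lambda(y)=\{\lambda\in\Lambda:y(\lambda)\leq y'(\lambda)\text{ for all }y'\in Y\}.$$

We assume that every weighted sum problem has an optimum and that $\operatorname{conv}Y+\mathbb R^p_{\geq0}$ is a polyhedron. The components of positive volume then belong to the finitely many extreme supported nondominated images. They are polytopes with disjoint interiors that cover $\Lambda$, see [16]. In their interiors, the optimal image is unique.

A *call* at $\lambda\in\Lambda$ returns an arbitrary optimal image $y'$. For a known image $y$, one call *tests* whether $\lambda\in\Lambda(y)$. If the test fails, the inequality $y(\cdot)\leq y'(\cdot)$ separates $\lambda$ from $\Lambda(y)$. Points outside $\Lambda$ fail without a call and are separated by a facet of $\Lambda$. We count only calls, and we allow exact real arithmetic and exact uniform sampling from polytopes.

**Definition 2.1** Let $Q$ be the set of called weights. A polytope $L(y)$ is *certified* if $y$ has been returned by a call and $L(y)\subseteq\operatorname{conv}(Q\cap\Lambda(y))$. A *certified $\alpha$-decomposition* is a family of certified polytopes whose union has volume at least $1-\alpha$.

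These are the inner approximate components of [9], except that their extreme points need not lie on the boundary of $\Lambda(y)$. Nothing more can be inferred from the calls.

**Proposition 2.2** *If $\lambda\in\Lambda(y)$ holds in every instance that is consistent with the answers, then $y$ has been returned and $\lambda\in\operatorname{conv}(Q\cap\Lambda(y))$.*

**Proof** The returned images alone form a consistent instance, so $y$ is among them. Suppose that $\lambda$ lies outside the convex hull. Choose an affine function $h$ that is negative at $\lambda$ and positive on $Q\cap\Lambda(y)$. For small $\kappa>0$, the function $y+\kappa h$ is worse than the optimum at every point of $Q$, but better than $y$ at $\lambda$. Adding it to the returned images gives a contradiction. ∎

**Definition 2.3** For $0<\varepsilon\leq1/2$, let $N(\varepsilon)$ be the least number of components whose union has volume at least $1-\varepsilon$.

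For the analysis, we fix $N=N(\varepsilon)$ such components and call them and their images *large*. All other components have total volume at most $\varepsilon$. Throughout, $0<\eta\leq1$ is fixed, implicit constants may depend on $p$ and $\eta$, and logarithms have base 2.

## 3 Foundations

In this section, $y$ is a known image and $K=\Lambda(y)$. The first procedure works for any number of objectives. The other two are used for $p=3$ only. Recall that the *gauge* of a convex body $M$ with the origin in its interior is the convex function $\gamma_M(x)=\min\{t\geq0:x\in tM\}$.

### 3.1 Simplex search

Let $T$ be a $d$-dimensional simplex, not necessarily contained in $\Lambda$. Choose affine coordinates in which $T$ is regular with unit edges and centroid $0$. The procedure has parameters $0<a,b\leq1/2$. Put

$$\rho=\sqrt{1+a/2},\qquad M=\lceil\log_\rho(1/b)\rceil,\qquad h_j=\min\{1,b(1+a)^j\},$$

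and let $J$ be the first index with $h_J=1$.

The *grid* on a facet $G$ of $T$ consists of the points whose barycentric coordinates in $G$ are proportional to $(1,\rho^{k_2},\dots,\rho^{k_d})$, with integers $|k_i|\leq M$. A *row* is obtained by fixing $k_3,\dots,k_d$ and increasing $k_2$. Its points lie in this order on a line.

---

**Algorithm 1** Simplex Search

1. Test the vertices of $\frac12T$.
2. If one of them fails, test all points of $a\mathbb Z^d\cap T$ and go to Step 4.
3. Otherwise, traverse every row on every facet. For each grid point $v$, find the least index $j(v)$ with $v/(1+h_{j(v)})\in K$. To do so, move in unit steps from the index of the preceding point, or from $J$ at the start of a row.
4. Return the convex hull $L$ of all tested points that lie in $K$.

---

**Proposition 3.1** *Let $0<\theta\leq1$ be fixed and $0<\delta\leq1/2$. Take $a=c_d\theta$ and $b=c_d\delta$ with a sufficiently small constant $c_d>0$. Then Simplex Search makes $\mathcal O(\log^{d-1}(1/\delta))$ calls and returns a certified polytope $L\subseteq K\cap T$ with*

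$$\operatorname{vol}\big((K\cap T)\setminus L\big)\leq\theta\operatorname{vol}(T\setminus K)+\delta\operatorname{vol}T.\tag{1}$$

**Proof** Suppose first that a vertex of $\frac12T$ fails. A ball of constant radius around it lies in $T$, and half of this ball misses $K$. Hence $\operatorname{vol}(T\setminus K)$ is at least a constant fraction of $\operatorname{vol}T$. Every point of $K\cap T$ at distance more than $a\sqrt d$ from the boundary of $K\cap T$ lies in a lattice cube contained in $K\cap T$, and thus in $L$. The surface area of $K\cap T$ is at most that of $T$, so the remaining points have volume $\mathcal O(a)\operatorname{vol}T$. This gives (1) with a constant number of calls.

Now let $\frac12T\subseteq K$ and fix a facet $G$. The restrictions of

$$\varphi=\gamma_{K\cap T}-1\qquad\text{and}\qquad\hat\varphi=\gamma_L-1$$

to $G$ are convex and satisfy $0\leq\varphi\leq\hat\varphi\leq1$. For $x\in G$ and $h\geq0$, we have $x/(1+h)\in K$ if and only if $\varphi(x)\leq h$.

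*Number of calls.* By convexity of $\varphi$, the indices $j(v)$ along a row first do not increase and then do not decrease. Their total variation is at most $2J$, so a row takes $\mathcal O(J+M)$ calls. There are $(2M+1)^{d-2}$ rows on $G$, and $J,M=\mathcal O(\log(1/\delta))$.

*Error.* At every grid point $v$,

$$\hat\varphi(v)\leq h_{j(v)}\leq(1+a)\varphi(v)+b.\tag{2}$$

Let $x\in G$ have barycentric coordinates $x_1,\dots,x_d\geq b$. Round each ratio $x_i/x_1$ up and down to a power of $\rho$. This shows that $x$ is a convex combination of grid points $v$ with $\rho^{-2}\leq v_i/x_i\leq\rho^2$ for all $i$. Each of these can be written as

$$v=(1-a)x+aw\qquad\text{with }w\in G\text{ and }\tfrac12\leq w_i/x_i\leq\tfrac32 .$$

For $\sigma\in\{\frac12,\frac32\}^d$, let $\pi_\sigma(x)$ be the point of $G$ with coordinates proportional to $(\sigma_ix_i)_i$. Then $w$ lies in the convex hull of the points $\pi_\sigma(x)$, and therefore

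$$\varphi(v)\leq(1-a)\varphi(x)+a\sum_\sigma\varphi(\pi_\sigma(x)).$$

Together with (2) and the convexity of $\hat\varphi$, we get

$$\hat\varphi(x)-\varphi(x)\leq2a\sum_\sigma\varphi(\pi_\sigma(x))+b.$$

Each $\pi_\sigma$ is a diffeomorphism of the compact simplex $G$ that depends only on $d$ and $\sigma$, so its Jacobian is bounded away from zero. The points with some coordinate below $b$ form a fraction $\mathcal O(b)$ of $G$, and there $\hat\varphi-\varphi\leq1$. Averaging over $G$ yields

$$\operatorname{avg}(\hat\varphi-\varphi)\leq\mathcal O(a)\operatorname{avg}\varphi+\mathcal O(b),\tag{3}$$

with constants depending only on $d$.

The set $K$ occupies the fraction $\operatorname{avg}(1+\varphi)^{-d}$ of the pyramid $\operatorname{conv}(G\cup\{0\})$, and likewise for $L$ and $\hat\varphi$. Moreover,

$$(1+\varphi)^{-d}-(1+\hat\varphi)^{-d}\leq d(\hat\varphi-\varphi)\qquad\text{and}\qquad1-(1+\varphi)^{-d}\geq\varphi/2 .$$

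Hence (3) gives (1) inside this pyramid if $c_d$ is small enough. Summing over the facets completes the proof. ∎

### 3.2 Initialization of a component

Let $p=3$ and $R=30$. A *frame* for $K$ is an affine coordinate system in which

$$[-1,1]^2\subseteq K\subseteq[-R,R]^2.$$

**Proposition 3.2** *Given three independent uniform points of $K$, a frame can be found with $\mathcal O(1)$ expected calls.*

**Proof** The triangle $\Delta$ spanned by the points contains a parallelogram of half its area. Choose coordinates in which this parallelogram is $[-1,1]^2$, and test all integer points on the boundary of $[-15,15]^2$.

If one of them lies in $K$, it spans a triangle of area 16 with a side of $[-1,1]^2$. This triangle contains a parallelogram of area 8, with which we repeat the step. The area doubles each time, so there are at most $2+\log(\operatorname{vol}K/\operatorname{vol}\Delta)$ steps.

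If none of them lies in $K$, we have a frame. Otherwise, $K$ would contain a point $w$ with $\|w\|_\infty=30$, and hence the square $\frac12w+[-\frac12,\frac12]^2$. This square contains a tested point.

To bound the expectation, use John's theorem to place $K$ between concentric discs of radii 1 and 2. If $\operatorname{vol}\Delta\leq t\operatorname{vol}K$, then either the first two points have distance at most $\sqrt t$, or the third lies in a strip of width $\mathcal O(\sqrt t)$ around their line. This has probability $\mathcal O(\sqrt t)$. Hence $\log(\operatorname{vol}K/\operatorname{vol}\Delta)$ has bounded expectation. ∎

### 3.3 Ray search

Let $p=3$ and fix a frame. By (1), it suffices to enclose $K$ tightly in a few triangles. We therefore maintain a convex polygon $U$ with $K\subseteq U\subseteq[-R,R]^2$, and shrink it by a line search similar to the perpendicular search of [9].

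---

**Algorithm 2** Ray Search towards $x\neq0$ with accuracy $\delta$

1. Put $e=x/\|x\|_\infty$. By bisection of $[1,2R]$, find $r_1<r_2\leq r_1+\delta$ with $r_1e\in K$ and $r_2e\notin K$.
2. From the test at $r_2e$, obtain a linear function $\ell$ with $\ell\leq1$ on $K$ and $\ell(r_2e)>1$.
3. Replace $U$ by $U\cap\{\ell\leq1\}$.

---

This takes $\mathcal O(\log(1/\delta))$ calls. We have $\ell\leq\gamma_K$ everywhere, and

$$\ell(e)>1/r_2\geq1/r_1-\delta\geq\gamma_K(e)-\delta.\tag{4}$$

We measure progress against a convex polygon $P$ with $K\subseteq P\subseteq[-R,R]^2$ that is unknown to the procedure. The rays from the origin through the vertices of $P$ and of $[-1,1]^2$ divide the plane into cones, which we call *sectors*.

**Definition 3.3** A sector $C$ is *settled* if

$$\operatorname{vol}\big(C\cap(U\setminus P)\big)\leq R^3\Big(9\operatorname{vol}\big(C\cap(P\setminus K)\big)+20\,\delta\operatorname{vol}(C\cap K)\Big).$$

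A settled sector remains settled when $U$ shrinks. The next result shows that one random search has a constant chance of settling a sector, however many edges $K$ has in it.

**Proposition 3.4** *Let $C\cap(U\setminus P)$ have positive volume, and let $x$ be uniform in this set. After Ray Search towards $x$, the sector $C$ is settled with probability at least $1/(2R^3)$.*

**Proof** The statement is affinely invariant, so we measure area in the frame. By symmetry, let $C=\{r(1,s):r\geq0,\ s\in H\}$ with an interval $H\subseteq[-1,1]$. We regard the gauges and $\ell$ as functions of $s$ by evaluating them at $(1,s)$. The gauges of $K$, $U$ and $P$ take values in $[1/R,1]$, and $\gamma_P$ is affine on $H$. The area between two gauges $\gamma\leq\gamma'$ has density $\frac12(\gamma^{-2}-\gamma'^{-2})$ with respect to $s$, and

$$\gamma'-\gamma\leq\tfrac12(\gamma^{-2}-\gamma'^{-2})\leq R^3(\gamma'-\gamma).\tag{5}$$

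Let $\psi=(\gamma_P-\gamma_U)^+$ on $H$. Since $\gamma_P-\gamma_U$ is concave, the support of $\psi$ is an interval $I$ on which $\psi$ is concave. The middle half of $I$ therefore carries at least half of $\int\psi$. By (5), the parameter $s_0$ of $x$ lies in this middle half with probability at least $1/(2R^3)$. Assume that it does.

The affine function $f=\ell-\gamma_P+\delta$ satisfies $f\leq\gamma_K-\gamma_P+\delta$, and $f(s_0)\geq0$ by (4). If $f$ changes sign in $I$, it is thus positive on at least a quarter of $I$. Comparing two similar triangles gives $\int_If^-\leq9\int_If^+$, which also holds without a sign change.

After the search, the new function $\psi$ vanishes outside $I$ and is at most $(\gamma_P-\ell)^+\leq f^-+\delta$ on $I$. Its integral is therefore at most

$$9\int_H(\gamma_K-\gamma_P)+10\,\delta|H|.$$

The claim follows from (5), because $C\cap K$ has area at least $|H|/2$. ∎

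## 4 Algorithms and lower bounds

Both algorithms maintain a set $S$ of images. For $y\in S$, the polytope $L(y)$ is the convex hull of all outputs of Simplex Search for $y$. We write

$$Z=\Lambda\setminus\bigcup_{y\in S}L(y).$$

Up to a null set, $Z$ contains the component of every image outside $S$. The algorithms stop when $\operatorname{vol}Z\leq(1+\eta)\varepsilon$, so their output is always correct. Neither needs to know $N$.

### 4.1 Three objectives

Every $y\in S$ has a frame and an outer polygon $U(y)$. The *fan* of $U(y)$ consists of the triangles spanned by its edges and the origin of the frame. We use the parameters

$$\theta=\frac{\eta}{248R^3},\qquad\delta=\frac{\eta\varepsilon}{4R^2}.$$

---

**Algorithm 3** Approximate decomposition for $p=3$

Start with $S=\emptyset$. While $\operatorname{vol}Z>(1+\eta)\varepsilon$, perform the following round.

1. Draw $(y,x)$ uniformly, with respect to $\operatorname{vol}$, from the disjoint union of the sets $U(y)\setminus L(y)$, $y\in S$. Apply Ray Search towards $x$ to $U(y)$. Skip this step if the union has volume zero.
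2. Call the solver at a uniform point of $Z$. If the returned image $y'$ is not in $S$, record the point as a *hit* of $y'$.
3. If this is the third hit of $y'$, compute a frame from the three hits, put $U(y')=[-R,R]^2$, and add $y'$ to $S$.
4. Apply Simplex Search to every new triangle of a fan.

---

**Theorem 4.1** *For $p=3$ and $0<\varepsilon\leq1/2$, Algorithm 3 returns a certified $(1+\eta)\varepsilon$-decomposition with $\mathcal O(N(\varepsilon)\log(1/\varepsilon))$ expected calls.*

**Proof** Consider the decomposition that would arise if only the $N$ large images existed. Its cells $P^0(y)\supseteq\Lambda(y)$ tile $\Lambda$. Their adjacency graph is planar, and each cell has at most three edges on the boundary of $\Lambda$. Hence the cells have at most $9N$ edges in total.

When a large image $y$ enters $S$, put $P(y)=P^0(y)\cap[-R,R]^2$ in its frame, and define its sectors as in Sect. 3.3. There are at most $9N+8N$ sectors during the whole run, and

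$$\sum_{y\in S\text{ large}}\operatorname{vol}\big(P(y)\setminus\Lambda(y)\big)\leq\varepsilon.\tag{6}$$

Call a round *successful* if a large image receives a hit or an unsettled sector becomes settled. At most $3N+17N$ rounds are successful. At the start of a round, let

$$E=\sum_{y\in S}\operatorname{vol}\big(U(y)\setminus\Lambda(y)\big).$$

We have $\operatorname{vol}U(y)\leq R^2\operatorname{vol}\Lambda(y)$. Summing (1) over all fans therefore gives

$$\sum_{y\in S}\operatorname{vol}\big(\Lambda(y)\setminus L(y)\big)\leq\theta E+R^2\delta.\tag{7}$$

**Claim 1:** *If $E\leq62R^3\varepsilon$, the round is successful with probability at least $\eta/4$.*

The right-hand side of (7) is at most $\eta\varepsilon/2$, and the components that are not large have volume at most $\varepsilon$. Hence the large components with images outside $S$ have volume at least $\operatorname{vol}Z-(1+\eta/2)\varepsilon$. Since $\operatorname{vol}Z>(1+\eta)\varepsilon$, this is at least $\frac\eta4\operatorname{vol}Z$. Step 2 hits one of them with the claimed probability.

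**Claim 2:** *If $E>62R^3\varepsilon$, the round is successful with probability at least $1/(12R^3)$.*

The images that are not large contribute at most $R^2\varepsilon$ to $E$. For the large ones, the sets $P(y)\setminus\Lambda(y)$ contribute at most $\varepsilon$. By (6) and Definition 3.3, the parts of $U(y)\setminus P(y)$ in settled sectors contribute at most $R^3(9\varepsilon+20\delta)$. These three terms sum to at most $31R^3\varepsilon<E/2$. Thus the parts of $U(y)\setminus P(y)$ in unsettled sectors have total volume at least $E/2$.

By (7), Step 1 samples from a set of volume at most $E+\theta E+R^2\delta\leq3E$. The sample lies in one of these parts with probability at least $1/6$, and is then uniform in that part. Proposition 3.4 proves the claim.

**Claim 3:** *A round takes $\mathcal O(\log(1/\varepsilon))$ expected calls.*

Intersecting a polygon with a halfplane creates at most three new triangles in its fan, and Step 3 creates at most four. So a round contains at most one Ray Search and seven Simplex Searches, each with $\mathcal O(\log(1/\varepsilon))$ calls. The positions of the hits of an image are not used before it enters $S$. Conditioned on $y'$ entering $S$ in a given round, its three hits are therefore independent and uniform in $\Lambda(y')$, and Proposition 3.2 applies.

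By Claims 1 and 2, every round is successful with conditional probability at least $q=\min\{\eta/4,1/(12R^3)\}$. The expected number of rounds is thus at most $20N/q$, and Claim 3 completes the proof. ∎

### 4.2 More than three objectives

In higher dimension, we triangulate the decomposition defined by $S$ as a whole. Its cells are the projections of the bounded facets of the $p$-dimensional polyhedron

$$D(S)=\{(\lambda,h):\lambda\in\Lambda,\ h\leq y(\lambda)\text{ for all }y\in S\}.$$

We perturb the right-hand sides of the image constraints symbolically by the lexicographic rule, using a fixed order on $\mathbb R^p$. Then $D(S)$ is simple, and its combinatorial structure depends only on $S$. We name each face by its set of tight constraints.

Every set of $p$ constraints receives an independent uniform *priority* in $[0,1]$, drawn when it is first needed. The *apex* of a bounded face is its vertex of least priority. For each chain $G_0\subset\dots\subset G_d$ of bounded faces with $\dim G_i=i$, project the convex hull of the apexes to $\Lambda$ and label it with the image of the facet $G_d$. The full-dimensional simplices so obtained form a pulling triangulation of each cell, see [5]. When the perturbation tends to zero, those of positive volume tile the unperturbed cells. Let $\mathcal T(S)$ be this set of labelled simplices. We use $\theta=\eta/4$ and $\delta=\eta\varepsilon/4$.

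---

**Algorithm 4** Approximate decomposition for $p\geq4$

Start with $S=\emptyset$. While $\operatorname{vol}Z>(1+\eta)\varepsilon$, perform the following round.

1. Call the solver at uniform points of $Z$ until an image outside $S$ is returned, and add it to $S$.
2. Apply Simplex Search to every new simplex of $\mathcal T(S)$ and its image.

---

**Lemma 4.2** *Insert a fixed sequence of images, and let $m$ be the total number of vertices of $D(S)$ created. The expected total number of new simplices is $\mathcal O(m)$.*

**Proof** Consider one insertion and a bounded face $G$ of the resulting polyhedron. Let $v(G)$ be its number of vertices, and let $c(G)$ be the number of vertices it has gained or lost. If $G$ is new, then $c(G)=v(G)$. Otherwise, its apex changes only if the least priority among its old and new vertices belongs to one of these $c(G)$ vertices. So $G$ is new or changes its apex with probability at most $c(G)/v(G)$.

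Every new simplex comes from a chain that contains such a face. By simplicity, $G$ lies in at most $p!\,v(G)$ chains, and a vertex lies in at most $2^p$ faces. The expected number of new simplices is therefore at most $p!\,2^p$ times the number of vertices created or deleted. Each vertex is deleted at most once. ∎

**Theorem 4.3** *Let $p\geq4$, $0<\varepsilon\leq1/2$ and $N=N(\varepsilon)$. With probability at least $3/4$, Algorithm 4 returns a certified $(1+\eta)\varepsilon$-decomposition within*

1. *$\mathcal O(N^{p/2}\log^{p-2}(1/\varepsilon))$ calls if $p$ is even,*
2. *$\mathcal O(N^{(p-1)/2}\log^{p-1}(1/\varepsilon))$ calls if $p$ is odd.*

*If it is restarted with budgets of $2,4,8,\dots$ calls until it finishes, the same bounds hold in expectation.*

**Proof** Let $W(S)$ be the total volume of the components whose images are not in $S$. Summing (1) over $\mathcal T(S)$ shows that after every round

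$$\operatorname{vol}Z\leq(1+\theta)W(S)+\delta.\tag{8}$$

While the algorithm runs, this implies $W(S)\geq\frac35\operatorname{vol}Z$, so Step 1 takes at most two expected calls. It also implies that the algorithm stops once $W(S)\leq(1+\eta/4)\varepsilon$.

Given the priorities and the past, Step 1 selects an image outside $S$ with probability proportional to the volume of its component. We may therefore generate the insertions as follows. Let $\lambda^1,\lambda^2,\dots$ be independent uniform points of $\Lambda$, independent of the priorities, and let $S_n$ be the set of optimal images of the first $n$ points. The algorithm inserts the images in the order of their first appearance.

Put $n_0=\lceil32N/(\eta\varepsilon)\rceil$, and let $w_1,\dots,w_N$ be the volumes of the large components. Those missed by $S_{n_0}$ have expected total volume

$$\sum_iw_i(1-w_i)^{n_0}\leq N/n_0\leq\eta\varepsilon/32.$$

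By Markov's inequality, with probability at least $7/8$ the algorithm stops no later than after processing $S_{n_0}$.

For $n\leq n_0$, the size of $S_n$ is at most $n$. It is also at most $N$ plus a binomial variable of mean at most $n_0\varepsilon=\mathcal O(N)$. Hence, for every fixed $r$,

$$\mathbb E|S_n|^r=\mathcal O(\min\{n,N\}^r).\tag{9}$$

Let $m$ be the number of vertices created up to $S_{n_0}$. By the Upper Bound Theorem [13], a polyhedron of fixed dimension $k$ with $f$ facets has $\mathcal O(f^{\lfloor k/2\rfloor})$ vertices.

If $p$ is even, we use that all vertices created by an insertion lie on the new facet. This facet has dimension $p-1$ and at most $|S|+p$ facets, so it has $\mathcal O(|S|^{p/2-1})$ vertices. By (9), $\mathbb E\,m=\mathcal O(N^{p/2})$.

If $p$ is odd, we argue backwards. A vertex of $D(S_n)$ is created at step $n$ only if one of its at most $p$ images occurs at $\lambda^n$ and at no earlier point. Given the unordered set of the first $n$ points, this has probability at most $p/n$. By (9),

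$$\mathbb E\,m=\mathcal O\Big(\sum_{n\leq n_0}\frac{\min\{n,N\}^{(p-1)/2}}n\Big)=\mathcal O\big(N^{(p-1)/2}\log(1/\varepsilon)\big).$$

By Lemma 4.2 and Proposition 3.1, the expected number of calls up to $S_{n_0}$ is $\mathcal O(N+\mathbb E\,m\cdot\log^{p-2}(1/\varepsilon))$. It exceeds eight times its expectation with probability at most $1/8$, which proves the first statement. Once the budget is large enough, each further restart doubles the cost and is needed with conditional probability at most $1/4$. The second statement follows. ∎

### 4.3 Lower bounds

A *corner* of a component $P$ is a simplex $\{x\geq0,\ \sum_ix_i\leq1\}\subseteq P$, where $x_1,\dots,x_d$ are affine coordinates that are nonnegative on $P$. We show that a slight rounding makes every corner cost order $\log^{d-1}(1/\varepsilon)$ calls. This holds even if the admissible error is any constant multiple $\beta\varepsilon$. In this subsection, constants may depend on $\beta$.

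**Lemma 4.4** *Fix $\beta\geq1$ and let $\varepsilon$ be sufficiently small. Suppose that an instance with at most $N$ images has $F$ pairwise disjoint corners of equal volume and of total volume $V\geq\sqrt\varepsilon$. Then there is an instance with $N(\varepsilon)\leq N$ in which every certified $\beta\varepsilon$-decomposition needs $\Omega(F\log^{d-1}(1/\varepsilon))$ calls.*

**Proof** Put

$$\Sigma=4(\beta+2)\varepsilon,\qquad B=8(\beta+2)\,d\,3^d,\qquad M=\lfloor\log_B(V/\Sigma)\rfloor.$$

Then $M=\Omega(\log(1/\varepsilon))$. Let $A$ be the set of vectors of $d$ positive integers with sum $M$, so $|A|=\binom{M-1}{d-1}$. Choose $s\in(0,1]$ with $|A|s^dB^{-M}V=\Sigma$.

For every corner and every $k\in A$, put $\alpha_i=sB^{-k_i}$ and define the *cap*

$$\Big\{x\geq0:\sum_ix_i/\alpha_i\leq1\Big\}.$$

The $F|A|$ caps have equal volumes, which sum to $\Sigma$. The *core* of a cap consists of its points with $x_i>\alpha_i/B$ for all $i$. It fills a fraction $(1-d/B)^d\geq1/2$ of the cap. The cores are pairwise disjoint. Indeed, if $k'\neq k$, then $k'_i>k_i$ for some $i$, and all points in the cap of $k'$ satisfy $x_i\leq\alpha_i/B$.

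For every cap, belonging to an image $y$, and every index $i$, add the image $y+\kappa h$, where $\kappa>0$ and

$$h=Bx_i/\alpha_i+\sum_{j\neq i}x_j/\alpha_j-3 .$$

Inside the old component of $y$, the set $\{h\leq0\}$ has at most $3^d/B$ times the volume of the cap. All these sets together have volume at most $d\,3^d\Sigma/B=\varepsilon/2$. At any weight outside them, no new image is optimal once $\kappa$ is small enough. By dominated convergence, we can fix $\kappa$ such that the new components have total volume at most $\varepsilon$. Then $N(\varepsilon)\leq N$.

At a point of a cap outside its core, one of the functions $h$ is negative, so $y$ is no longer optimal there. Call a cap *served* if it contains a called weight at which its image $y$ is optimal. Since the cores are disjoint, a call serves at most one cap.

If a cap is not served, all called weights in $\Lambda(y)$ satisfy $\sum_ix_i/\alpha_i>1$, so $L(y)$ misses the cap. The components of the other old images meet it in a null set. Thus, with fewer than $F|A|/2$ calls, cores of total volume at least $\Sigma/4=(\beta+2)\varepsilon$ can be covered by new components only. A volume of at least $(\beta+1)\varepsilon$ remains uncovered. ∎

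**Theorem 4.5** *For all $p\geq3$ and $\beta\geq1$, there are constants $\varepsilon_0,c>0$ with the following property. For all $N\geq1$ and $0<\varepsilon\leq\varepsilon_0$, there is an instance with $N(\varepsilon)\leq N$ in which every certified $\beta\varepsilon$-decomposition needs*

1. *$\Omega(N\log^{p-2}(1/\varepsilon))$ calls in general,*
2. *$\Omega(N^{\lfloor p/2\rfloor}\log^{p-2}(1/\varepsilon))$ calls if also $\varepsilon\leq N^{-c}$.*

**Proof** 1. For $i=1,\dots,N$, take the image $((1-c_i)^2,c_i^2,0,\dots,0)$ with $c_i=(i-\frac12)/N$. With $s=\lambda_1/(\lambda_1+\lambda_2)$, its value is $(\lambda_1+\lambda_2)((c_i-s)^2+s-s^2)$. Its component is therefore the simplex of volume $1/N$ given by $(i-1)/N\leq s\leq i/N$.

Shrink this simplex by the factor $1/2$ towards its vertex with $\lambda_1+\lambda_2=1$ and $s=(i-1)/N$. On the resulting corner, $\lambda_1+\lambda_2\geq1/2$ and $(i-1)/N\leq s\leq c_i$. So we obtain $N$ disjoint corners of total volume $2^{-d}$, and Lemma 4.4 applies.

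2\. By the first part, we may assume $N>p$. We use the standard construction of cyclic polytopes. Identify $\Lambda$ with a simplex in $\mathbb R^d$ of diameter $\mathcal O(N^p)$ that contains the cube $[-2(2N)^p,2(2N)^p]^d$, and take the images

$$f_t(z)=t^p+\sum_{i=1}^dz_it^i,\qquad t=1,\dots,N.$$

Let $I\subseteq\{1,\dots,N\}$ consist of $\lfloor p/2\rfloor$ pairs $\{2j,2j+1\}$ and, if $p$ is odd, of the number 1. There are $\Omega(N^{\lfloor p/2\rfloor})$ such sets. The polynomial $\prod_{i\in I}(t-i)$ vanishes on $I$ and is at least 1 at all other $t\in\{1,\dots,N\}$. Its coefficients of $t,\dots,t^d$ form an integer point $z^I$ with $\|z^I\|_\infty\leq(2N)^p$. At $z^I$, exactly the images indexed by $I$ are optimal, and all others are worse by at least 1. In particular, the points $z^I$ are distinct.

Write $I=\{t_0,\dots,t_d\}$ and put $x_i=(f_{t_i}-f_{t_0})/\sigma$. The linear parts of the functions $f_{t_i}-f_{t_0}$ form an integer matrix with entries at most $N^p$ in absolute value. It is nonsingular by the Vandermonde determinant. The simplex $\{x\geq0,\ \sum_ix_i\leq1\}$ thus has diameter at most $\sigma N^{\mathcal O(1)}$ and volume at least $\sigma^dN^{-\mathcal O(1)}$.

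Let $\sigma$ be a sufficiently small fixed power of $1/N$. Then these simplices lie in $\Lambda$ and are pairwise disjoint, and each $f_t-f_{t_0}$ varies by less than 1 on each of them. So the simplex at $z^I$ is a corner of $\Lambda(f_{t_0})$. After shrinking the corners to a common volume, their total volume is at least $N^{-c/2}$ for some constant $c$. Lemma 4.4 applies whenever $\varepsilon\leq N^{-c}$. ∎

Taking $\beta=1+\eta$ gives the overall result.

**Corollary 4.6** *Fix $p$ and $0<\eta\leq1$, and let $\varepsilon\leq\varepsilon_0$. Over all instances with $N(\varepsilon)\leq N$, the optimal worst-case expected number of calls for a certified $(1+\eta)\varepsilon$-decomposition is $\Theta(N\log(1/\varepsilon))$ if $p=3$. It is $\Theta(N^{p/2}\log^{p-2}(1/\varepsilon))$ if $p\geq4$ is even and $\varepsilon\leq N^{-c}$.*

### 4.4 Comparison with the literature

For three objectives, the inner approximation method of [9] makes $\mathcal O(v^2)$ calls, and the best exact methods make $\mathcal O(v)$ calls. Theorem 4.1 replaces $v$ by $N(\varepsilon)\log(1/\varepsilon)$. This is an improvement when most components are small, and the ratio $v/N(\varepsilon)$ can be arbitrarily large. If all components have similar volume, exact methods remain preferable.

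The bound of Réveillard et al. [17] also involves all cells. Their learner can only ask for the labels of the random points it receives, and in the plane it incurs a squared logarithm. Since we choose where to call, we can ignore the small components and reach a single logarithm.

Finally, treating each large component as an arbitrary convex figure, as in [18], gives order $N\varepsilon^{-1/2}$ boundary points. Algorithm 3 is exponentially better in $1/\varepsilon$ because components that nearly fill the weight set are close to the cells of a planar subdivision. Theorem 4.5 shows that this is special to three objectives: for $p\geq4$, no bound of the form $N\cdot\operatorname{polylog}(N/\varepsilon)$ holds.

## 5 Conclusion

We have shown that, up to a factor $1+\eta$ in the uncovered volume, the number of weighted sum calls for an inner approximation can be bounded in terms of the large components alone. Within the stated ranges of $\varepsilon$, the bounds are optimal for three objectives and for every even number $p\geq4$ of objectives.

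Three issues remain. For odd $p\geq5$, our bounds differ by a factor $\log(1/\varepsilon)$. For $p\geq4$ and $\varepsilon>N^{-c}$, we do not know the correct order. Finally, we have not optimized the constants, analysed the bit length of the weights, or implemented the algorithms.
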